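# ON THE LIKELIHOOD OF A LATIN HYPERCUBE SAMPLE

Claude

*Autonomous unpublished manuscript*

A fixed measurable function of finitely many inputs is evaluated on a Latin hypercube sample of size $n$. We determine when the joint law of the outputs is contiguous to their law under simple random sampling. The answer involves an operator $K$ that records the main effects of all functions of the output. For a fixed fraction $0<\theta<1$ of the runs, contiguity holds if and only if $K$ is Hilbert–Schmidt, and the limit of the likelihood ratio is then explicit. For the full sample, contiguity holds for every choice of shrinking equiprobable strata if and only if $K$ is Hilbert–Schmidt, $\|K\|<1$ and a compactness condition of Cramér type is met. The last condition is automatic for discrete outputs, for outputs with a density given the inputs, and for real analytic scalar functions that are nowhere a transform of an additive function. For these classes the first two conditions are necessary and sufficient under ordinary Latin hypercube sampling.

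*AMS subject classifications.* Primary 62D05; secondary 62E20, 62G15.

*Key words and phrases.* Confidence regions, contiguity, Hilbert–Schmidt operator, Latin hypercube sampling, likelihood ratio.

## 1. Introduction

Latin hypercube sampling, due to McKay, Beckman and Conover (1979), is a standard way of choosing the inputs of a computer experiment. Fix $d\ge1$, and for each $n$ let:

1. $\{S_{k,1},\dots,S_{k,n}\}$, $1\le k\le d$, be partitions of $[0,1]$ into Borel sets (strata) of measure $1/n$, with $n^{-1}\sum_a\operatorname{diam}S_{k,a}\to0$;
2. $\pi_1,\dots,\pi_d$ be independent uniform random permutations of $[n]=\{1,\dots,n\}$;
3. $X_{i,k}$ be uniform on $S_{k,\pi_k(i)}$ and $V_i$ be uniform on $[0,1]$, all independent given the permutations.

A sequence of partitions as in item 1 is called a *stratification*. The ordinary one uses the intervals of length $1/n$. With $X_i=(X_{i,1},\dots,X_{i,d})$, the outputs are $Y_i=f(X_i,V_i)$, where $f$ is a fixed measurable map into a standard Borel space. The variable $V_i$ allows for simulation noise and is ignored by a deterministic code.

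Let $(X,V)$ be uniform on $\Omega=[0,1]^{d+1}$ and let $\nu$ be the law of $Y=f(X,V)$. Write $Q_{n,m}$ for the law of $(Y_1,\dots,Y_m)$, and put $Q_n=Q_{n,n}$ and $P_m=\nu^m$.

The large sample theory of this design has been built one class of statistics at a time. Stein (1987) found the asymptotic variance of the sample mean, Owen (1992) proved its asymptotic normality, and Hakimi (2025) treated Z-estimators. Loh (1996) obtained a Berry–Esseen bound, a strong law and empirical likelihood confidence regions.

In a remark in his Section 4, Loh noted that the dependence obscures the likelihood motivation for those regions. He offered a heuristic instead: Latin hypercube samples are what remains when unrepresentative samples are discarded, so a method that works for simple random samples ought to keep working. The difficulty is that the retained samples have probability $(n!/n^n)^d$, which is exponentially small.

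This paper finds the conditions under which the heuristic is right for all statistics of the outputs at once. The relevant notion is contiguity, $Q_n\triangleleft P_n$, which means that $P_n(B_n)\to0$ implies $Q_n(B_n)\to0$. Define a self-adjoint operator $K$ on $L^2(\nu)$ by

$$\langle g,Kg\rangle=\sum_{k=1}^d\operatorname{Var}E[g(Y)\mid X^{(k)}],\tag{1}$$

where $X^{(k)}$ is the $k$th coordinate of $X$. Main effects are orthogonal, so $0\le K\le I$. If $K$ is compact, then $\|K\|=1$ exactly when some nonconstant square integrable $g(Y)$ is additive in the inputs.

Section 2 treats a fixed fraction of the runs, with no assumption on $f$ (Theorem 1). Section 3 treats the full sample, where an arithmetic obstruction appears. Its main result (Theorem 2) gives necessary and sufficient conditions for contiguity under every stratification. Section 4 draws consequences for limit laws and confidence regions (Theorem 3). Five lemmas are proved in the Appendix.

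The closest earlier work concerns $d=1$, where $Q_n$ is a permutation mixture. Han and Niles-Weed (2024) bounded its chi-square divergence from $P_n$ in terms of a trace and a spectral gap. Liang and Han (2025) sharpened their bounds and gave a worst-case lower bound involving the determinant that appears below. Related determinants occur in the asymptotics of permanents [McCullagh (2014), Harchaoui, Liu and Pal (2024), Tripathi (2026)]. For $d\ge2$ the likelihood is no longer a matrix permanent, and for a deterministic code $(X,Y)$ need not have a density. Here Eberhard (2017) analyzed sums of random permutations of a finite abelian group.

Several ideas in the proofs are borrowed. The division of a Hoeffding expansion into ranges of degrees follows Eberhard, Manners and Mrazović (2023). Lemma 3 adapts the entropy method of Radhakrishnan (1997) and Glebov and Luria (2016). Lemma 4 is suggested by quantum de Finetti arguments [Brandão and Harrow (2017)] and uses the swap identity behind the product test of Harrow and Montanaro (2013). The periods of Section 3 are analogues of the abelian embeddings of Bhangale, Khot and Minzer (2022).

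Throughout, $\|\cdot\|$ is the $L^2$ norm of a function or the operator norm of an operator, $c$ is a positive constant not depending on $n$, and TV is total variation distance. Functions of outputs are also regarded as functions on powers of $\Omega$. We write $\Pi$ for conditional expectation given $Y$ and put $\bar\Pi=\Pi-E$. A subscript on $\Pi$ names the point on which it acts. Two points of $\Omega$ *collide* if they share a stratum in at least one of the first $d$ coordinates.

## 2. The likelihood ratio of a subsample

Any $m$ of the points $\omega_i=(X_i,V_i)$ have joint density

$$\Lambda_{n,m}=g_{n,m}\,1\{\text{no two points collide}\},\qquad g_{n,m}=\prod_{i<m}(1-i/n)^{-d}.$$

Hence $L_{n,m}=dQ_{n,m}/dP_m$ exists and equals $\Pi^{\otimes m}\Lambda_{n,m}$.

If $K$ is Hilbert–Schmidt, let $\lambda_l$ be its nonzero eigenvalues and $e_l$ corresponding real orthonormal eigenfunctions. For $\theta\|K\|<1$ put

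$$a_l=\frac{\theta\lambda_l}{1-\theta\lambda_l},\qquad A=\sum_la_l\,e_l\otimes e_l,\qquad \Delta(\theta)=\prod_l(1-\theta^2\lambda_l^2)^{-1/2}.$$

With independent standard normal variables $Z_l$, let

$$\mathscr L=\prod_l(1+a_l)^{1/2}\exp(-a_lZ_l^2/2).$$

This is the likelihood ratio of $\bigotimes_l N(0,1-\theta\lambda_l)$ to $\bigotimes_l N(0,1)$. It is positive and has mean 1.

**THEOREM 1.** *Let $f$ and the stratification be arbitrary, and let $m/n\to\theta\in(0,1]$.*

(a) *If $K$ is not Hilbert–Schmidt, or if $\theta\|K\|=1$, then $\mathrm{TV}(Q_{n,m},P_m)\to1$.*

(b) *If $K$ is Hilbert–Schmidt and $\theta<1$, then under $P_m$*

$$\log L_{n,m}=\frac12\sum_l\{\log(1+a_l)-a_l\}-\frac1m\sum_{i<i'\le m}A(Y_i,Y_{i'})+o_P(1).\tag{2}$$

*Moreover $L_{n,m}\to\mathscr L$ in distribution, $\|L_{n,m}\|^2\to\Delta(\theta)$, and $Q_{n,m}$ and $P_m$ are mutually contiguous.*

The proof starts from the Hoeffding decomposition. With $\Phi_j=\bar\Pi^{\otimes j}\Lambda_{n,j}$,

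$$L_{n,m}=\sum_{B\subset[m]}\Phi_{|B|}(Y_B),\qquad \|L_{n,m}\|^2=\sum_j\binom mj\|\Phi_j\|^2.\tag{3}$$

We first dispose of the degrees up to a small multiple of $n$.

**PROPOSITION 1.** *Suppose $K$ is Hilbert–Schmidt, $0<\theta\le1$ and $\theta\|K\|<1$. There is a $\delta>0$ such that, whenever $m/n\to\theta$,*

$$\|L_{n,m}\|^2=\Delta(\theta)+R_{n,m}+o(1),\qquad R_{n,m}=\sum_{j>\delta n}\binom mj\|\Phi_j\|^2.$$

*If $R_{n,m}\to0$, then all the conclusions of Theorem* 1(b) *hold.*

PROOF. For a symmetric kernel $M$, let $H_j(M)(y_1,\dots,y_j)$ be the sum, over all pairings of $[j]$, of the product of $M(y_i,y_{i'})$ over the pairs. Thus $H_0=1$, and $H_j=0$ for odd $j$.

Two pairings form alternating cycles. On $2l$ points there are $(2l-1)!$ ordered pairs of pairings that form one cycle, and each integrates to $\operatorname{tr}M^{2l}$. So for Hilbert–Schmidt $M$ the exponential formula gives

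$$\sum_j\|H_j(M)\|^2\,t^j/j!=\det(I-t^2M^2)^{-1/2},\tag{4}$$

provided the operator $tM$ has norm less than 1.

For a graph $G$ on $b$ vertices define

$$\Psi(G)=\sum_{J\text{ independent in }G}(-1)^{b-|J|}\,\#\{\text{matchings of }G-J\},$$

where the empty matching is counted. Let $\Psi_b$ be $\Psi$ of the collision graph of $b$ points, and let $C_n(\omega_1,\omega_2)$ be the indicator of a collision.

Consider the convolution $(u*v)(B)=\sum_{J\subset B}u(J)v(B\setminus J)$ of set functions. Then $\Psi$ is the convolution of the indicator of independence with $(-1)^{|B|}$ and with $H_{|B|}(C_n)$. The last two factors have inverses $1$ and $H_{|B|}(-C_n)$. Therefore

$$1\{\text{no collision among }\omega_1,\dots,\omega_j\}=\sum_{J\sqcup J'\sqcup B=[j]}H_{|J'|}(-C_n)(\omega_{J'})\,\Psi_{|B|}(\omega_B).$$

The operator $\bar\Pi^{\otimes j}$ annihilates the terms with $J\neq\emptyset$. Writing $K_n=n\bar\Pi^{\otimes2}C_n$, we obtain

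$$n^{j/2}\Phi_j=g_{n,j}\sum_{B\subset[j]}H_{j-|B|}(-K_n)(y_{B^c})\;n^{|B|/2}\bar\Pi^{\otimes|B|}\Psi_{|B|}(y_B).\tag{5}$$

By Lemma 1 (see Appendix), $K_n\to K$ in Hilbert–Schmidt norm. Thus for $\rho>\|K\|$ and large $n$, (4) gives $\|H_j(-K_n)\|^2\le c\rho^jj!$. By Lemma 2, for every $\eta>0$ there is a $\delta>0$ such that $n^b\|\bar\Pi^{\otimes b}\Psi_b\|^2\le\eta^{2b}b!$ for $b\le\delta n$. Hence for $j\le\delta n$,

$$\Big(\frac{n^j}{j!}\Big)^{1/2}\|\Phi_j\|\le c\,g_{n,j}\sum_b\binom jb^{1/2}\rho^{(j-b)/2}\eta^b\le c\{(1-\delta)^{-d}(\rho^{1/2}+\eta)\}^j.$$

Since $\theta\|K\|<1$, we can choose $\rho,\eta,\delta$ so that $\binom mj\|\Phi_j\|^2\le c\rho_0^j$ for some $\rho_0<1$, all $j\le\delta n$ and all large $n$.

Since $\eta$ is arbitrary, (5) also shows that $n^{j/2}\Phi_j\to H_j(-K)$ in $L^2$ for fixed $j$. Dominated convergence and (4) now give the first assertion.

For the second we use the limit theorem for degenerate U-statistics [Rubin and Vitale (1980), Dynkin and Mandelbaum (1983)]. For finitely many symmetric, completely degenerate, square integrable kernels $h$ of orders $j$, the sums $m^{-j/2}\sum_{|B|=j}h(Y_B)$ converge jointly under $P_m$ to $I_j(h)/j!$. Here $I_j$ is the multiple Wiener–Itô integral.

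If $R_{n,m}\to0$, then (3) can be truncated at a large fixed degree with small $L^2$ error. So $L_{n,m}$ converges in distribution to

$$\sum_j\frac{\theta^{j/2}}{j!}I_j(H_j(-K))=\prod_l\sum_{q\ge0}\frac{(-\theta\lambda_l/2)^q}{q!}\mathrm{He}_{2q}(Z_l)=\mathscr L,$$

where $Z_l=I_1(e_l)$. The inner sum is the Hermite expansion of the ratio of the $N(0,1-\theta\lambda_l)$ and $N(0,1)$ densities.

Jointly, $m^{-1}\sum_{i<i'}A(Y_i,Y_{i'})$ converges to $\frac12\sum_la_l(Z_l^2-1)$, and this proves (2). Mutual contiguity follows from Le Cam's first lemma [van der Vaart (1998), Chapter 6]. □

PROOF OF THEOREM 1. (b) Lemma 3 gives $\|L_{n,n}\|^2\le e^{o(n)}$. Since $\binom mj\le(m/n)^j\binom nj$, we have $R_{n,m}\le(m/n)^{\delta n}e^{o(n)}\to0$, and Proposition 1 applies.

(a) Take increasing finite partitions that generate the $\sigma$-field of the output space. Recording only the cell of the $J$th partition replaces $K$ by a finite rank compression $K^{(J)}$. Apply part (b) to these coarsened outputs and to a fraction $\theta'<\theta$ of the runs. The limiting total variation distance is $\frac12E|\mathscr L-1|\ge1-E\mathscr L^{1/2}$. Hence

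$$\liminf\mathrm{TV}(Q_{n,m},P_m)\ge1-\prod_u\frac{(1-u)^{1/4}}{(1-u/2)^{1/2}},$$

where $u$ runs over the eigenvalues of $\theta'K^{(J)}$. Each factor is at most $e^{-u^2/16}$ and tends to 0 as $u\to1$. The Hilbert–Schmidt and operator norms of $K^{(J)}$ increase to those of $K$. Let $J\to\infty$ and $\theta'\uparrow\theta$. □

## 3. Contiguity of the full sample

Let $\mathscr M$ be the set of functions $\phi(x)=\prod_{k=1}^d\phi_k(x_k)$ with complex factors of modulus 1. It is closed in $L^2$.

- A *period* is a $\phi\in\mathscr M$ that is almost surely a function of $Y$.
- A *near period* is a sequence $\phi^j\in\mathscr M$ with $\|\phi^j-\Pi\phi^j\|\to0$.
- The map $f$ is *tame* if every near period has an $L^2$-convergent subsequence.

Let $N$ be the number of periods, counted up to constant multiples. Tameness together with $N=1$ says that every near period has variance tending to 0. This is an analogue of Cramér's condition.

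**THEOREM 2.** *Suppose $K$ is Hilbert–Schmidt and $\|K\|<1$.*

(a) *If $f$ is tame, then $N<\infty$ and, for every stratification,*

$$\limsup_{n\to\infty}\|L_{n,n}\|^2\le N\Delta(1).$$

*In particular $Q_n\triangleleft P_n$. If moreover $m/n\to1$ and either $N=1$ or $n-m\to\infty$, the conclusions of Theorem* 1(b) *hold with $\theta=1$.*

(b) *If $f$ is not tame, then $\limsup\mathrm{TV}(Q_n,P_n)=1$ for some stratification. If $N>1$, then $P_n\triangleleft Q_n$ fails for some stratification.*

Combining this with Theorem 1(a) gives the characterization.

**COROLLARY 1.** *Let $f$ be arbitrary. Then $Q_n\triangleleft P_n$ for every stratification if and only if $K$ is Hilbert–Schmidt, $\|K\|<1$ and $f$ is tame. Mutual contiguity holds for every stratification if and only if, in addition, $N=1$.*

Tameness is often easy to verify. Take two independent uniform input vectors, together with the two obtained by exchanging their $k$th coordinates. Evaluate $f$ at these four vectors with independent noise variables, and call the result the $k$th *quadruple*.

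**PROPOSITION 2.** *If some quadruple has a density with respect to $\nu^4$, then $f$ is tame. This is so in each of the following cases:*

(i) *$Y$ takes countably many values;*

(ii) *the conditional laws of $Y$ given $X$ have densities with respect to one $\sigma$-finite measure;*

(iii) *$f=f(x)$ is real valued and analytic on $(0,1)^d$, and on no open box has the form $g(g_1(x_1)+\dots+g_d(x_d))$ with smooth $g,g_1,\dots,g_d$.*

**COROLLARY 2.** *In cases* (i)–(iii), *under ordinary Latin hypercube sampling, $Q_n\triangleleft P_n$ if $K$ is Hilbert–Schmidt with $\|K\|<1$, and $\mathrm{TV}(Q_n,P_n)\to1$ otherwise.*

EXAMPLE 1. If $Y$ takes finitely many values, then $Q_n\triangleleft P_n$ exactly when no nonconstant function of $Y$ is additive in the inputs. Nothing is required of the shape of the level sets.

EXAMPLE 2. Let $Y$ be any bounded measurable vector function of $X$ plus independent nondegenerate Gaussian noise. Then $(X,Y)$ has a positive square integrable density with respect to the product of its marginals, so $K$ has finite trace. By positivity, only constants are functions of both $X$ and $Y$. Thus $\|K\|<1$ and $N=1$, and $Q_n$ and $P_n$ are mutually contiguous.

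EXAMPLE 3. Let $f(x)=x_1+x_2^qx_3$ modulo 1, with $q>1$. Given the two values of $x_2$, the second quadruple is almost surely a nonsingular linear image of the other four variables, reduced modulo 1. So $f$ is tame.

Since $Y$ is uniform and independent of $(X^{(2)},X^{(3)})$, the eigenvalues of $K$ are $|c_j|^2<1$, $j\ne0$, where

$$c_j=\int_0^1h(2\pi jx^q)\,dx,\qquad h(u)=(e^{\mathrm iu}-1)/(\mathrm iu).$$

The integral $\int_0^\infty h(y^q)\,dy$ converges and has positive imaginary part, so $|c_j|\asymp|j|^{-1/q}$. Thus $Q_n\triangleleft P_n$ for $q<4$, while $\mathrm{TV}(Q_n,P_n)\to1$ for $q\ge4$. For $2\le q<4$ contiguity holds although $K$ has infinite trace.

REMARK. Tameness cannot be dropped from Theorem 2(a), even for the ordinary strata. If $f(x)=x_1+x_2$ modulo 1, then $K=0$. Yet $\sum_iY_i$ modulo 1 is uniform under $P_n$ and within $O_P(n^{-1/2})$ of a constant under $Q_n$. We do not determine which individual stratifications give contiguity when $f$ is not tame.

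PROOF OF PROPOSITION 2. Let $\phi^j$ be a near period and $g_j=\Pi\phi^j$, so that $|g_j|\le1$. Exchanging a coordinate between two points does not change the product of the values of $\phi^j$. So the quadruple $(Y^1,\dots,Y^4)$ satisfies

$$\|g_j(Y^1)-\bar g_j(Y^2)g_j(Y^3)g_j(Y^4)\|\to0.$$

Pass to a subsequence along which $\bar g_j\otimes g_j\otimes g_j$ converges weak-star in $L^\infty(\nu^3)$. Because there is a density, its conditional expectation given $Y^1$ converges almost surely and boundedly. Hence $g_j$ and $\phi^j$ converge in $L^2$.

A law with marginals $\nu$ that is dominated by a product of $\sigma$-finite measures is dominated by $\nu^4$. This covers (i) and (ii).

In case (iii), discard the variables on which $f$ does not depend. At least two remain. If the map defining some quadruple has rank 4 at one point, it has rank 4 almost everywhere by analyticity, and that quadruple has a density.

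Suppose instead that every rank is less than 4. Work on a box where no partial derivative $f_k$ vanishes. For a given $k$ write $x=(a,b)$ with $a=x_k$. A nontrivial linear relation between the four differentials reads, for all $l\ne k$,

$$\begin{aligned}\alpha_1f_k(a,b)&=\alpha_2f_k(a,\tilde b),&\quad\alpha_3f_k(\tilde a,b)&=\alpha_4f_k(\tilde a,\tilde b),\\ \alpha_1f_l(a,b)&=\alpha_3f_l(\tilde a,b),&\alpha_2f_l(a,\tilde b)&=\alpha_4f_l(\tilde a,\tilde b).\end{aligned}$$

No $\alpha_i$ can vanish. Eliminating them shows that $f_l/f_{l'}$ is free of $x_k$ when $l,l'\neq k$, and that $f_l/f_k$ is a function of $a$ times a function of $b$.

As this holds for all $k$, we have $f_l/f_1=u_l(x_l)/v_l(x_1)$ with the $v_l$ proportional to one another. So the gradient of $f$ is parallel to a vector $(u_1(x_1),\dots,u_d(x_d))$ with nonvanishing entries. In the coordinates $g_k=\int u_k$ all partial derivatives of $f$ agree. Hence $f$ is a function of $\sum_k g_k$, contrary to assumption. □

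PROOF OF THEOREM 2. (a) Let $\phi$ be a nonconstant period and $v_k=\operatorname{Var}\phi_k$. By (1),

$$\|K\|\operatorname{Var}\phi\ge\sum_kv_k\prod_{l\neq k}(1-v_l)\ge|E\phi|^2\sum_kv_k\ge|E\phi|^2\operatorname{Var}\phi.$$

Periods form a group, so any two that are not proportional satisfy $|\langle\phi,\phi'\rangle|^2\le\|K\|<1$. Tameness now forces $N<\infty$. Choose representatives $\chi_1=1,\chi_2,\dots,\chi_N$.

We shall show that for every fixed $s\ge1$ and $0<\tau<1/2$,

$$\|L_{n,n}\|^2\le(1-2\tau)^{-s}N\|L_{n,n-s}\|^2+o(1).\tag{6}$$

This suffices. Indeed, take $\delta$ from Proposition 1 with $\theta=1$. Since $\binom{n-s}j\le(1-j/n)^s\binom nj$, we have $R_{n,n-s}\le(1-\delta)^sR_{n,n}$. Then (6) gives

$$\Delta(1)+R_{n,n}\le(1-2\tau)^{-s}N\{\Delta(1)+(1-\delta)^sR_{n,n}\}+o(1).$$

Taking $s$ large and then $\tau$ small yields $\limsup R_{n,n}\le(N-1)\Delta(1)$. This is the stated bound, and contiguity follows by the Cauchy–Schwarz inequality. Also $R_{n,m}\le(1-\delta)^{n-m}R_{n,n}\to0$ if $N=1$ or $n-m\to\infty$, so Proposition 1 gives the rest.

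*Step 1: reduction of* (6). On $L^2(\Omega^n)$, let $\Gamma_{a,i}$ be the orthogonal projection, in the variable $\omega_i$, onto the multiples of $\chi_a$. Put

$$\Gamma_{a,B}=\prod_{i\in B}\Gamma_{a,i},\qquad D_{a,B}=\sum_{i\in B}(I-\Gamma_{a,i}).$$

Choose disjoint blocks $J_0,\dots,J_N$ of indices at most $n/2$, each of size $b=\lfloor n/(2N+2)\rfloor$. For each block $J$,

$$\binom bs^{-1}\sum_{B\subset J,\,|B|=s}\Gamma_{a,B}=\binom bs^{-1}\binom{b-D_{a,J}}s.\tag{7}$$

Let $\Theta=\prod_{a=1}^N1\{D_{a,J_a}\ge\tau b\}$. Its factors are spectral projections on disjoint blocks, so they commute, and

$$I-\Theta\le\sum_a1\{D_{a,J_a}<\tau b\}.$$

For large $n$, the right side of (7) is at least $(1-2\tau)^s$ where $D_{a,J}<\tau b$. By the symmetry of $L_{n,n}$,

$$\|L_{n,n}\|^2\le\|\Theta L_{n,n}\|^2+(1-2\tau)^{-s}\sum_a\|\Gamma_{a,[s]}L_{n,n}\|^2.$$

Since $L_{n,n}\ge0$ and $|\chi_a|=1$, we have $|\Gamma_{a,[s]}L_{n,n}|\le\Gamma_{1,[s]}L_{n,n}$, and the latter has norm $\|L_{n,n-s}\|$. It remains to prove that $\|\Theta L_{n,n}\|\to0$.

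*Step 2: revealing inputs.* For $r\le n/2$ let

$$W_r=\Pi_1\cdots\Pi_{n-r}\Lambda_{n,n},\qquad \widetilde W_r=\Theta W_r.\tag{8}$$

Thus $W_r$ is the likelihood ratio when the last $r$ points are observed in full, and $\widetilde W_{r-1}=\Pi_{n-r+1}\widetilde W_r$. Suppose that $\|\widetilde W_0\|\ge c$ along a subsequence. Then $\|\widetilde W_r\|\ge c$ for all $r$.

Choose $q$ with $N(1-\tau/2)^q\le1/4$, and take $\alpha$ from Lemma 4 for this $q$. By Lemma 3 we may fix $\varepsilon<1/4$ so small that $e^{\alpha\varepsilon n/4-\tau^2b/8}\to0$ and, for large $n$,

$$\sup_{u\in\Omega^r}\|W_r(\cdot,u)\|^2\le e^{\alpha\varepsilon n/4}\qquad\forall r\le\varepsilon n.\tag{9}$$

Some $r\in[\varepsilon n/2,\varepsilon n]$ then satisfies $\|\widetilde W_{r-1}\|^2\ge(1-\alpha)\|\widetilde W_r\|^2$. Otherwise the squared norms would reach $c^2e^{\alpha(\varepsilon n/2-1)}$, contradicting (9).

Regard $w=\widetilde W_r/\|\widetilde W_r\|$ as a function of the last $r$ points with values in $L^2(\Omega^{n-r})$. It vanishes at collisions and otherwise depends only on the sets of occupied strata. By the choice of $r$ and (9), it meets the hypotheses of Lemma 4. So with $B=\{n-r+1,\dots,n-r+q\}$,

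$$\sum_a\|\Gamma_{a,B}\widetilde W_r\|^2\ge\tfrac12\|\widetilde W_r\|^2.\tag{10}$$

*Step 3: a contradiction.* Each $\chi_a$ is a function of the output, so $\Gamma_{a,B}\widetilde W_r=\Gamma_{a,B}\widetilde W_{r-q}$. By symmetry, the norm of the latter is unchanged if $B$ is replaced by any $q$-subset of $J_0$.

The joint spectral measure of the projections $\Gamma_{a,i}$, $i\in J_0\cup J_a$, in the vector $W_{r-q}$ is exchangeable. Condition on the total count and apply Hoeffding's (1963) inequality for sampling without replacement. This gives

$$\|1\{D_{a,J_0}<\tau b/2\}\,1\{D_{a,J_a}\ge\tau b\}\,W_{r-q}\|^2\le e^{-\tau^2b/8}\|W_{r-q}\|^2=o(1).$$

Therefore $\|1\{D_{a,J_0}<\tau b/2\}\widetilde W_{r-q}\|\to0$. Using (7) on $J_0$, with $q$ in place of $s$, we get

$$\sum_a\|\Gamma_{a,B}\widetilde W_r\|^2\le N(1-\tau/2)^q\|\widetilde W_{r-q}\|^2+o(1)\le\tfrac14\|\widetilde W_r\|^2+o(1).$$

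This contradicts (10) and proves (a).

(b) If $f$ is not tame, some near period is not totally bounded, even up to constant multiples. It has a subsequence with $\sup_{i\ne j}|\langle\phi^i,\phi^j\rangle|<1$. Shifts of this subsequence satisfy the hypothesis of Lemma 5 for every $M$.

For the function $F$ of that lemma, the event $\{\operatorname{Re}F>1/2\}$ has $Q_n$-probability at least $1-2\varepsilon$ and $P_n$-probability at most $4(1/M+\varepsilon)$. Let $M\to\infty$, and let $\varepsilon\to0$ fast enough that the sample sizes increase. Use the ordinary strata for all other $n$. This proves the first claim.

If $N>1$, apply Lemma 5 with $M=2$ to the constant 1 and a nonconstant period. The event $\{\operatorname{Re}F\le0.9\}$ has $Q_n$-probability at most $10\varepsilon$, and $P_n$-probability at least $1/3$ for small $\varepsilon$. □

## 4. Limit laws and confidence regions

In this section $a_l$ and $\mathscr L$ are taken with $\theta=1$, and $Z_{n,l}=n^{-1/2}\sum_{i\le n}e_l(Y_i)$.

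**THEOREM 3.** *Suppose $K$ is Hilbert–Schmidt, $\|K\|<1$ and $f$ is tame.*

(a) *For all events $B_n$ determined by the outputs,*

$$\limsup Q_n(B_n)^2\le N\Delta(1)\limsup P_n(B_n).$$

*Hence every $o_P$ or $O_P$ statement about the outputs that holds under $P_n$ holds under $Q_n$.*

(b) *Suppose also that $N=1$. Let $T_n$ be vector valued statistics such that the finite dimensional laws of $(T_n,Z_{n,1},Z_{n,2},\dots)$ converge under $P_n$ to those of $(T,Z_1,Z_2,\dots)$. Then under $Q_n$, $T_n$ converges to the law $B\mapsto E[\mathscr L\,1\{T\in B\}]$.*

(c) *Suppose further that $\operatorname{tr}K<\infty$. Draw $n$ independent outputs and accept the whole sample with probability $e^{-S_n/2}$, where $S_n=\sum_la_lZ_{n,l}^2$. The acceptance probability tends to $\det(I-K)^{1/2}>0$, and the law of an accepted sample is within $o(1)$ of $Q_n$ in total variation. In particular, uniformly in $B$,*

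$$Q_n(B)\le\det(I-K)^{-1/2}P_n(B)+o(1).$$

REMARK. Part (c) is a precise form of Loh's heuristic. As far as the outputs are concerned, a positive fraction of all simple random samples is retained, and $S_n$ measures how unrepresentative a sample is. Under its conditions, the asymptotic error probability of any confidence region based on the outputs is inflated by at most the factor $\det(I-K)^{-1/2}$.

REMARK. In part (b), a limit independent of the $Z_l$ is unchanged. A statistic that is asymptotically linear under $P_n$, with centered influence function $g$, has variance $\langle g,(I-K)g\rangle$ in the limit. Thus, for these $f$, Owen's (1990) expansion of the empirical likelihood ratio yields the limit in Theorem 4(a) of Loh (1996) with a finite nonsingular covariance matrix in place of four moments.

PROOF OF THEOREM 3. Part (a) follows from Theorem 2(a) and the Cauchy–Schwarz inequality.

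Let $U_n=n^{-1}\sum_{i<i'}A(Y_i,Y_{i'})$. The first $J$ terms of $A$ contribute $\frac12\sum_{l\le J}a_l(Z_{n,l}^2-1)+o_P(1)$ to $U_n$. The others contribute a variable with second moment at most $\sum_{l>J}a_l^2$. So by (2), $(T_n,L_{n,n})$ converges to $(T,\mathscr L)$, and Le Cam's third lemma gives (b).

If the trace is finite, the law of large numbers gives $S_n=2U_n+\sum_la_l+o_P(1)$. By (2),

$$L_{n,n}-\det(I-K)^{-1/2}e^{-S_n/2}\to0$$

in probability. Both terms are bounded in $L^2$, so the convergence holds in $L^1$. This proves (c). □

## APPENDIX

In Lemmas 1–4, $K$ is Hilbert–Schmidt. Let $\kappa(y,\cdot)$ be the conditional law of $\omega=(X,V)$ given $Y=y$. A *twin* of $\omega$ is a point $\omega'=(X',V')$ drawn from $\kappa(Y,\cdot)$ independently of $\omega$ given $Y$. For a function $h$ with values in a Hilbert space,

$$\|\Pi h\|^2=E\langle h(\omega),h(\omega')\rangle.\tag{11}$$

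**LEMMA 1.** *Each pair $(X^{(k)},X'^{(l)})$ has a density $p_{kl}\in L^2([0,1]^2)$. The probability $\zeta_n$ that twins collide tends to 0. Also $K_n\to K$ in Hilbert–Schmidt norm.*

PROOF. Let $E_k$ and $E_{k,n}$ be conditional expectation given $X^{(k)}$ and given its stratum. The condition on diameters implies that $E_{k,n}\to E_k$ strongly.

Since $0\le\Pi E_k\Pi\le E+K$, the operator $E_k\Pi$ lies in the Schatten class of order 4. So $E_k\Pi E_l$ is Hilbert–Schmidt, and its kernel is the density $p_{kl}$. The Cauchy–Schwarz inequality gives $\zeta_n\le n^{-1/2}\sum_k\|p_{kk}\|$.

Let $C_{k,n}$ be the indicator that two points share a stratum in coordinate $k$. Then $n\Pi^{\otimes2}C_{k,n}$ is the kernel of $(\Pi E_k)E_{k,n}(E_k\Pi)$, which tends to $\Pi E_k\Pi$ in Hilbert–Schmidt norm.

The function $n\Pi^{\otimes2}(\sum_kC_{k,n}-C_n)$ is nonnegative and has integral at most $d^2/n$. It is dominated by an $L^2$-convergent sequence, so it tends to 0 in $L^2$. Since $K=\sum_k\bar\Pi E_k\bar\Pi$, the last claim follows. □

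**LEMMA 2.** *For every $\eta>0$ there is a $\delta>0$ such that $n^b\|\Pi^{\otimes b}\Psi_b\|^2\le\eta^{2b}b!$ whenever $1\le b\le\delta n$.*

PROOF. The function $\Psi$ is multiplicative over components, and it vanishes on a single vertex and on a single edge. So it vanishes unless every component has at least three vertices.

The squared number of perfect matchings of a graph is at most the permanent of its adjacency matrix, and hence at most the product of its degrees. In the definition of $\Psi$ there are at most $3^b$ choices of the independent set and the matched set. So $|\Psi(G)|\le3^b\prod_iD_i^{1/2}$, where the $D_i$ are the degrees.

Take $b$ independent pairs of twins, with collision graphs $G,G'$ and degrees $D_i,D_i'$. Let $\mathscr E$ be the event that all components of both graphs have at least three vertices. By (11),

$$\|\Pi^{\otimes b}\Psi_b\|^2\le9^bE\Big[1_{\mathscr E}\prod_i(D_iD_i')^{1/2}\Big].\tag{12}$$

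Let $p_{kl}^{(n)}$ be $p_{kl}$ averaged over products of strata. Put $t=\max_{k,l}p_{kl}^{(n)}(X^{(k)},X'^{(l)})$, with value $t_i$ at the $i$th pair. By Jensen's inequality the squares of the $p_{kl}^{(n)}$ are uniformly integrable. Hence $Et\le c$, and

$$\sigma(R)=\sup_nE[t\,1\{t>R\}]\to0\qquad\text{as }R\to\infty.$$

Set $\varepsilon=b/n$ and fix $0<\tau<1$. Reveal the pairs in some fixed order. Let $\beta_i$ and $\beta_i'$ count the earlier neighbors of $i$ in $G$ and $G'$. Given the earlier pairs,

$$E\beta_i\le d\varepsilon,\qquad E\beta_i'\le d\varepsilon,\qquad E[\beta_i\beta_i'/t_i]\le d^2\varepsilon^2.\tag{13}$$

For the last bound, note that after division by $t_i$, the event that $X^{(k)}$ and $X'^{(l)}$ fall in two given strata has mass at most $n^{-2}$.

Let $\ell_i=1\{\beta_i>0\}+1\{\beta_i'>0\}$, and define weights

$$w_i=\varepsilon^{-1}\{(\beta_i\vee1)(\beta_i'\vee1)\}^{1/2}\times\begin{cases}(\varepsilon t_i)^{1-\ell_i},&\varepsilon t_i\le\tau,\\ \tau^{-1},&\varepsilon t_i>\tau.\end{cases}$$

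By (13), the first case contributes at most $Et+2d+d^2$ to the conditional mean of $w_i$.

In the second case, bound the square root by $1+\beta_i^{1/2}+\beta_i'^{1/2}+(\beta_i\beta_i')^{1/2}$. With $\sigma=\sigma(\tau/\delta)$, this case has probability at most $\varepsilon\sigma/\tau$. By (13) and the Cauchy–Schwarz inequality, it contributes at most

$$\tau^{-1}\{\sigma/\tau+2(d\sigma/\tau)^{1/2}+d\sigma^{1/2}\}.$$

This is at most 1 when $\delta$ is small, given $\tau$. Thus $E\prod_iw_i\le c_1^b$ for every order, with $c_1$ independent of $\tau$.

Write Av for the average over all orders, with the points held fixed. Jensen's inequality gives

$$E\exp\Big(\sum_i\operatorname{Av}\log w_i\Big)\le c_1^b.\tag{14}$$

Under a uniform order, $\beta_i$ is uniform on $\{0,\dots,D_i\}$. So on $\mathscr E$,

$$\operatorname{Av}\log(\beta_i\vee1)\ge\log D_i-2,\qquad\operatorname{Av}\ell_i=\frac{D_i}{D_i+1}+\frac{D_i'}{D_i'+1}\ge1+\tfrac16\,1\{D_i\ge2\}.$$

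In both cases of the definition of $w_i$ it follows that

$$\operatorname{Av}\log w_i\ge\log(1/\varepsilon)+\tfrac12\log(D_iD_i')-2+\tfrac16\,1\{D_i\ge2\}\log(1/\tau).$$

On $\mathscr E$, every vertex of degree 1 is adjacent to one of degree at least 2. A vertex has at most $d$ neighbors of degree 1, because two neighbors through the same coordinate are adjacent. So at least $b/(d+1)$ vertices have $D_i\ge2$. Now (12) and (14) give

$$\|\Pi^{\otimes b}\Psi_b\|^2\le\{9e^2c_1\tau^{1/(6d+6)}\varepsilon\}^b.$$

Since $n^b/b!\le(e/\varepsilon)^b$, it suffices to take $\tau$ small. □

**LEMMA 3.** *Let $W_r$ be as in* (8) *and let $\alpha>0$. For every sufficiently small $\varepsilon>0$ and all large $n$,*

$$\sup_{r\le\varepsilon n}\ \sup_{u\in\Omega^r}\|W_r(\cdot,u)\|^2\le e^{\alpha\varepsilon n}.$$

*In particular $\|L_{n,n}\|^2\le e^{o(n)}$.*

PROOF. Let $\varepsilon\le1/2$ and $m=n-r$. We may assume that $u$ has no collision. Put $W=W_r(\cdot,u)$. Then $\|W\|\ge EW=g_{n,r}\ge1$, and $\Lambda_{n,n}$ and $W$ are at most $e^{dn}$. All $o(n)$ terms below are uniform in $r$ and $u$.

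Start from $m$ independent pairs of twins, and let $\gamma$ be the probability law with density

$$\Lambda_{n,n}(\omega_1,\dots,\omega_m,u)\,W(Y_1,\dots,Y_m)/\|W\|^2\le e^{2dn}.$$

Under $\gamma$ the pairs are exchangeable, and $\omega_1,\dots,\omega_m,u$ occupy every stratum once. The outputs have density $W^2/\|W\|^2$. If $\mathscr D$ is their relative entropy with respect to $\nu^m$, then

$$\log\|W\|^2=2E_\gamma\log W-\mathscr D.\tag{15}$$

Let $B_i$ be the set of points that collide with none of $\omega_1,\dots,\omega_{i-1},u$, and let $\kappa_i=\kappa(Y_i,B_i)$. Under the original law, successive integration gives

$$E\Big[\prod_i\kappa_i^{-1}1\{\omega_i\in B_i\}\,\Big|\,Y_1,\dots,Y_m\Big]\le1.$$

Hence $E_\gamma[W\prod_i\kappa_i^{-1}]\le e^{dn}$. Two applications of Jensen's inequality give

$$E_\gamma\log W\le dn+\sum_i\log\gamma(\omega_i'\in B_i).\tag{16}$$

Let $F_i$ be the event that $\omega_i'$ collides with $\omega_i$, or shares two strata with a single $\omega_j$, $j\in[m]\setminus\{i\}$. Define $F_i^-$ and $F_i^+$ in the same way with $j<i$ and $j>i$.

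Under the original law, $F_i^-$ has probability at most $z_n=\zeta_n+d^2/n$ given the earlier pairs. So $E\,z_n^{-\sum_i1\{F_i^-\}}\le2^m$. The bound on the density of $\gamma$ and Jensen's inequality yield

$$\sum_i\gamma(F_i^-)\le(2d+1)n/\log(1/z_n).$$

The same holds for $F_i^+$. By exchangeability, $\gamma(F_i)\le b_n$ for a positive sequence $b_n\to0$.

Let $\xi(y)$ be the $\kappa(y,\cdot)$-probability of colliding with $u$, and let $\bar\xi=E_\gamma\xi(Y_1)$. Suppose that $\omega_i'$ does not collide with $u$ and that $F_i$ fails. Then its strata are occupied by $d$ distinct points $\omega_j$, $j\ne i$, and $\omega_i'\in B_i$ exactly when all their indices exceed $i$. By exchangeability,

$$\gamma(\omega_i'\in B_i)\le(1-\bar\xi)\Big(\frac{m-i}{m-1}\Big)^d+b_n\le e^{-\bar\xi}\Big\{\Big(\frac{m-i}{m-1}\Big)^d+eb_n\Big\}.$$

Since $\int_0^1\log t^d\,dt=-d$, (16) gives $E_\gamma\log W\le dr-m\bar\xi+o(n)$. The variational inequality for relative entropy gives $-2m\bar\xi-\mathscr D\le m\log Ee^{-2\xi}$. So by (15),

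$$\log\|W\|^2\le2dr-2mE\xi+2nE\xi^2+o(n).$$

Here $E\xi=1-(1-r/n)^d$, whence $2dr-2mE\xi\le4d^2\varepsilon^2n$. Also $E\xi^2$ is the probability that both twins collide with $u$. Therefore

$$E\xi^2\le\varepsilon\sum_{k,l}\sup\{\|p_{kl}1_C\|:C\subset[0,1]^2\text{ has area at most }\varepsilon^2\}.$$

The right side is $o(\varepsilon)$ as $\varepsilon\to0$, and the lemma follows. □

A Hilbert space valued function on $\Omega^r$ is a *box function* if it vanishes whenever two points collide, and otherwise depends only on the $d$ sets of occupied strata. We write $|w|$ for its pointwise norm.

**LEMMA 4.** *Suppose $f$ is tame and $N<\infty$. For each $q\ge1$ there is an $\alpha\in(0,1)$ with the following property. For every $\varepsilon>0$, all large $n$ and $\varepsilon n\le r\le n$, every box function $w$ on $\Omega^r$ with*

$$\|w\|=1,\qquad|w|^2\le e^{\alpha r},\qquad\|w-\Pi_1w\|^2\le\alpha$$

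*satisfies $\sum_a\|\Gamma_{a,[q]}w\|^2\ge1/2$.*

PROOF. Let $t=\lfloor\varepsilon'n\rfloor$, with $\varepsilon'>0$ so small that $t+1\le r/2$ and $\binom nt^d\le e^{\alpha r}$ for large $n$. Attach an independent uniform point $z_{k,a}$ of the unit circle to each stratum.

For a $d$-tuple $C=(C_1,\dots,C_d)$ of $t$-sets of strata, let $z^C$ be the product of the attached values. Let $w(u,C)$ be the value of $w$ when the last $t$ points occupy $C$. Define

$$F_t(z,u)=c_t\sum_C\bar z^Cw(u,C),\qquad u\in\Omega^{r-t},\quad c_t^2=(t!/n^t)^d.$$

The number $c_t^2$ is the probability that $t$ independent points occupy $C$. So Parseval's identity gives

$$\|OF_t\|=\|Ow\|\quad\text{for every bounded operator }O\text{ acting on }u.\tag{17}$$

*Step 1: the first point nearly factors out.* Write $u=(\omega,u')$, and let $z(\omega)$ be the product of the $d$ values attached to the strata of $\omega$. Separating the terms in which $C$ contains all these strata, we get

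$$z(\omega)F_{t+1}(z,u')=(c_{t+1}/c_t)F_t(z,\omega,u')+\Xi_\omega(z,u').$$

The remainder is a part of the Fourier series of the left side, so $\|\Xi_\omega\|\le1$. Each of its monomials has a positive exponent at some stratum of $\omega$, and has none at any other stratum. Hence $\Xi_\omega$ and $\Xi_{\omega'}$ are orthogonal unless $\omega$ and $\omega'$ collide. By (11), $\|\Pi_1\Xi\|^2\le\zeta_n$.

Since $c_t/c_{t+1}\le\varepsilon'^{-d/2}$, applying $\Pi_1$ and using (17) gives, for large $n$,

$$\big\|F_t-(c_t/c_{t+1})(\Pi z)(\omega)F_{t+1}(z,u')\big\|\le2\alpha^{1/2}.$$

Let $\mu(dz)=\|F_t(z,\cdot)\|^2dz$, which is a probability measure, and let $v_z=F_t(z,\cdot)/\|F_t(z,\cdot)\|$. Put $\psi_z=\Pi z/\|\Pi z\|$, or $\psi_z=1$ if $\Pi z=0$. This is a function of the output. Let $\eta_1(z)$ be the distance from $v_z$ to the functions of the form $\psi_z(\omega)h(u')$. We have shown that $\int\eta_1^2\,d\mu\le4\alpha$.

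*Step 2: its marginal is nearly uniform.* Since $c_t^2\binom nt^d\le1$, we have $|F_t|^2\le\binom nt^de^{\alpha r}\le e^{2\alpha r}$. So the probability density $|F_t|^2$ has relative entropy at most $2\alpha r$ with respect to the uniform law.

Let $p_z$ be the common one-point marginal of $|v_z|^2$, and put $\eta_2(z)=\|p_z^{1/2}-1\|$. The relative entropy of $p_z$ is at least $\eta_2(z)^2$. The chain rule and superadditivity therefore give

$$\int\eta_2^2\,d\mu\le2\alpha r/(r-t)\le4\alpha.$$

With $\eta=(32\alpha)^{1/2}$, the set where $\eta_1\le\eta$ and $\eta_2\le\eta$ has $\mu$-measure at least $3/4$. Fix $z$ in this set, drop it from the notation, and assume that $\eta\le1/4$.

*Step 3: $\psi$ is nearly a period.* Project $v$ onto $\psi$ in the first point. The result $\psi\otimes h$ is within $\eta$ of $v$, and $1-\eta\le\|h\|\le1$. Taking norms in the other points shows that $|\psi|\,\|h\|$ is within $\eta$ of $p^{1/2}$. Hence $\||\psi|-1\|\le3\eta$.

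By symmetry, $v$ is within $2\eta$ of some $\psi\otimes\psi\otimes h'$ with $\|h'\|\ge1/2$. Let $\mathscr S_k$ exchange the $k$th coordinates of the first two points. Since $w$ is a box function, $\mathscr S_kv=v$. Therefore

$$\|\mathscr S_k(\psi\otimes\psi)-\psi\otimes\psi\|\le8\eta.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\psi$, viewed as a kernel between $x_k$ and the remaining variables. Then $\sum_l\sigma_l^2=1$ and

$$\sigma_1^2\ge\sum_l\sigma_l^4=\langle\mathscr S_k(\psi\otimes\psi),\psi\otimes\psi\rangle\ge1-32\eta^2.$$

So a rank one projection in the variable $x_k$ moves $\psi$ by at most $6\eta$. Averaging over the noise variable moves $\psi$ by at most $2\eta$, because $v$ does not depend on that variable.

These $d+1$ projections commute, so $\psi$ is within $(6d+2)\eta$ of a product $\prod_kh_k(x_k)$. The modulus of this product is within $(6d+5)\eta$ of 1. Replacing each $h_k$ by its phase gives a $\phi\in\mathscr M$ with

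$$\|\phi-\Pi\phi\|\le\|\phi-\psi\|\le(12d+7)\eta.$$

By tameness, the distance from $\phi\in\mathscr M$ to the set of periods tends to 0 uniformly as $\|\phi-\Pi\phi\|\to0$. So if $\alpha$ is small enough, depending only on $f$ and $q$, then $\|v-\Gamma_{a,1}v\|\le1/(2q)$ for some $a$.

By symmetry $\|v-\Gamma_{a,[q]}v\|\le1/2$, and so $\|\Gamma_{a,[q]}v\|^2\ge3/4$. Integrating over $z$ and using (17) gives $\sum_a\|\Gamma_{a,[q]}w\|^2\ge9/16$. □

**LEMMA 5.** *Let $\phi^{j,1},\dots,\phi^{j,M}$ be near periods with $\limsup_j|\langle\phi^{j,a},\phi^{j,b}\rangle|<1$ for $a\ne b$. For every $\varepsilon>0$ there are an $n\ge1/\varepsilon$, strata of mean diameter at most $\varepsilon$, and a function $F$ of the $n$ outputs such that*

$$|F|\le1,\qquad E_{Q_n}\operatorname{Re}F\ge1-\varepsilon,\qquad E_{P_n}|F|^2\le1/M+\varepsilon.$$

PROOF. Let $\phi_k^j$ be the vector of the $k$th factors of the $M$ functions. It takes values in the torus $\mathbb T^M$. Pass to a subsequence along which its law converges to some $\mu_k$, for each $k$.

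Let $H$ be the group of $l\in\mathbb Z^M$ for which the monomial $z^l$ is $\mu_k$-almost surely constant for every $k$. By hypothesis the unit vectors are distinct modulo $H$.

If $\mathbb Z^M/H$ is finite, each $\mu_k$ has finite support, and we let $l_1,\dots,l_M$ be the unit vectors. Otherwise some $l$ has infinite order modulo $H$, and we let $l_a=al$. Products and conjugates of near periods are near periods. So $\chi^{j,a}=\prod_k(\phi_k^j)^{l_a}$ is a near period, and

$$\lim_j|\langle\chi^{j,a},\chi^{j,b}\rangle|<1\qquad\forall a\ne b.\tag{18}$$

In both cases there is a $\mu_k$-almost everywhere continuous map $t_k:\mathbb T^M\to[0,1]$ such that every $z^{l_a}$ is $\mu_k$-almost surely a Lipschitz function of $t_k(z)$. In the first case, take $t_k$ continuous and injective on the support. In the second, take a normalized argument of $z^l$, cut at a point that is not an atom.

Let $q_k$ be the quantile function of $t_k$ under $\mu_k$. Let $v(n')$ be the sum of the conditional variances of $q_1,\dots,q_d$ on the $n'$ consecutive intervals of length $1/n'$. We claim that $\liminf v(n')=0$.

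To see this, remove from $q_k$ its finitely many jumps larger than $\eta$. For large $n'$ the monotone remainder has sum of conditional variances at most $2\eta$. A removed jump at $x$ contributes at most the distance from $n'x$ to the integers. By Dirichlet's approximation theorem, all these distances are small together for arbitrarily large $n'$. This proves the claim.

Fix an integer $R\ge1/\varepsilon$ and put $n=Rn'$. Order $[0,1]$ by the value of $t_k(\phi_k^j(x))$, breaking ties by $x$, and cut it into $n'$ consecutive sets of equal measure. Cut each of these into $R$ parts of equal measure in the order of $x$. The resulting strata have mean diameter at most $1/R$.

As $j\to\infty$, the quantile function of $t_k(\phi_k^j)$ converges to $q_k$ almost everywhere. Also $(\phi_k^j)^{l_a}$ differs from a fixed Lipschitz function of $t_k(\phi_k^j)$ by $o(1)$ in $L^2$. So the sum of the conditional variances of the factors of $\chi^{j,a}$ over all $dn$ strata has upper limit at most $cRv(n')$.

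Under Latin hypercube sampling, $\prod_i\chi^{j,a}(X_i)$ is a product of independent variables of modulus 1, one for each stratum. The squared modulus of its mean is therefore at least 1 minus that sum of variances.

Put $F_a=\prod_{i\le n}(\Pi\chi^{j,a})(Y_i)$. It differs from the preceding product by at most $n\|\chi^{j,a}-\Pi\chi^{j,a}\|$ in mean. Choose $n'$ large with $v(n')$ small, and then $j$ large. Then $|E_{Q_n}F_a|\ge1-\varepsilon$ and, by (18),

$$|E_{P_n}F_a\bar F_b|=|\langle\Pi\chi^{j,a},\Pi\chi^{j,b}\rangle|^n\le\varepsilon\qquad\forall a\neq b.$$

Multiply each $F_a$ by a constant of modulus 1 to make its $Q_n$-mean nonnegative, and let $F$ be their average. □

## REFERENCES

BHANGALE, A., KHOT, S. and MINZER, D. (2022). On approximability of satisfiable $k$-CSPs: I. *Proc. 54th ACM Symp. Theory of Computing* 976–988.

BRANDÃO, F. G. S. L. and HARROW, A. W. (2017). Quantum de Finetti theorems under local measurements with applications. *Comm. Math. Phys.* **353** 469–506.

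DYNKIN, E. B. and MANDELBAUM, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.* **11** 739–745.

EBERHARD, S. (2017). More on additive triples of bijections. arXiv:1704.02407.

EBERHARD, S., MANNERS, F. and MRAZOVIĆ, R. (2023). Transversals in quasirandom latin squares. *Proc. London Math. Soc.* **127** 84–115.

GLEBOV, R. and LURIA, Z. (2016). On the maximum number of Latin transversals. *J. Combin. Theory Ser. A* **141** 136–146.

HAKIMI, F. (2025). Robust estimation with latin hypercube sampling: a central limit theorem for Z-estimators. arXiv:2502.06321.

HAN, Y. and NILES-WEED, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

HARCHAOUI, Z., LIU, L. and PAL, S. (2024). Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli* **30** 1945–1970.

HARROW, A. W. and MONTANARO, A. (2013). Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* **60** Article 3.

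HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

LIANG, Y. and HAN, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

LOH, W.-L. (1996). On Latin hypercube sampling. *Ann. Statist.* **24** 2058–2080.

MCCULLAGH, P. (2014). An asymptotic approximation for the permanent of a doubly stochastic matrix. *J. Stat. Comput. Simul.* **84** 404–414.

MCKAY, M. D., BECKMAN, R. J. and CONOVER, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics* **21** 239–245.

OWEN, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18** 90–120.

OWEN, A. B. (1992). A central limit theorem for Latin hypercube sampling. *J. Roy. Statist. Soc. Ser. B* **54** 541–551.

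RADHAKRISHNAN, J. (1997). An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A* **77** 161–164.

RUBIN, H. and VITALE, R. A. (1980). Asymptotic distribution of symmetric statistics. *Ann. Statist.* **8** 165–170.

STEIN, M. L. (1987). Large sample properties of simulations using Latin hypercube sampling. *Technometrics* **29** 143–151.

TRIPATHI, R. (2026). On the partition function of a class of Mallows model. arXiv:2605.03647.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.
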